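# THE CRITICAL BOX SIZE FOR KOLMOGOROV–SMIRNOV PARTITIONING WITHOUT FORCED CUTS

Claude

*Autonomous unpublished manuscript*

Gordon and Olshen made Friedman's recursive partitioning classifier asymptotically Bayes risk efficient by forcing quantile cuts on every axis. They left open whether sampling fluctuations can supply such cuts unaided. We study this question for $\beta$-Hölder densities, $0<\beta\le1$, on the unit cube of dimension $d\ge3$, with equal priors, equal losses and two samples of size $n$. Let boxes be cut until they hold fewer than $n^\alpha$ points, and put $\gamma=(2\beta/(2\beta+1))^{d-2}$. If $0<\alpha<\gamma$, the unforced rule is efficient for every such pair of densities. If $\alpha>\gamma$, there are pairs with Bayes risk arbitrarily near $0$ for which the risk of the rule is arbitrarily near $\frac12$ for infinitely many $n$.

*AMS subject classifications.* Primary 62H30; Secondary 62G20.

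*Key words and phrases.* Recursive partitioning, Kolmogorov–Smirnov criterion, pure interaction.

## 1. Introduction and summary.

In this paper we determine when the quantile cuts of Gordon and Olshen (1978) can be dispensed with for Hölder densities. The answer is a critical exponent for the size of the terminal boxes, and this exponent decreases geometrically with the dimension.

Gordon and Olshen began with a version of the algorithm of Friedman (1977) which stops at boxes of $n^{5/8}$ points. To explain why they could not prove it efficient, they exhibited the densities

$$f(x)=1,\qquad g(x)=(x_3+\tfrac12)\,(1+\cos 2\pi(x_1+x_2)) \tag{1.01}$$

on the unit cube. The interaction between the first two coordinates leaves no trace in the marginal distributions, while the third coordinate always invites another cut. They observed that sampling noise might eventually cause a cut on one of the first two axes. They called such prospects "thin hopes," and modified the algorithm instead.

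Later work has mostly taken one of two courses. Breiman, Friedman, Olshen and Stone (1984, Chapter 12) and Lugosi and Nobel (1996) assume that the boxes shrink. Analyses of greedy least squares trees instead assume enough marginal signal to exclude pure interactions. One such assumption is additivity (Scornet, Biau and Vert (2015); Klusowski and Tian (2024)). Another is sufficient impurity decrease (Chi, Vossler, Fan and Lv (2022); Mazumder and Wang (2023); Xu, Cai and Tan (2026)).

On the negative side, Devroye, Györfi and Lugosi (1996, Chapter 20) give a discontinuous example in which infinitely many stripes divert a greedy rule from a checkerboard. The idea of a decoy, which we use below, comes from that example and from (1.01). Tan, Klusowski and Balasubramanian (2024) prove lower bounds for pure interactions among a growing number of binary features. They couple a greedy path to a modified one, and our proof of (3.03) has the same flavor. None of these results identifies a box size at which a greedy rule passes from failure to success.

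(1.02) *The algorithm.* Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from distributions $F$ and $G$ with densities $f$ and $g$ on $U=(0,1]^d$. The empirical measures are $\hat F$ and $\hat G$. A *box* is a product of intervals $(a_i,b_i]$, called its *sides*. A subscript $B$ on a measure denotes conditioning on $B$. Put

$$D(B)=\max_{i,t}\,\bigl|\hat F_B\{x_i\le t\}-\hat G_B\{x_i\le t\}\bigr|.$$

Starting from $U$, treat each box $B$ as follows.

(a) If $B$ holds fewer than $k(n)$ sample points, or points of only one sample, it is *terminal*. Assign it to $F$ if $\hat F(B)>\hat G(B)$, and to $G$ otherwise.

(b) If $B$ is not terminal, cut it into two *daughters* at a pair $(i,t)$ attaining $D(B)$, with $t$ the $i$th coordinate of a sample point in $B$. Ties go to the least $i$ and then to the least $t$.

Almost surely both daughters contain sample points. With $k(n)=n^{5/8}$ this is algorithm (1.03) of Gordon and Olshen, with its conventions made explicit.

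If $V$ is the region assigned to $F$, the risk of the rule is $R_n=\frac12[F(V^c)+G(V)]$. The Bayes risk is $R^*=\frac12\int\min(f,g)$. The rule is *efficient* if $ER_n\to R^*$.

(1.03) THEOREM. *Let $d\ge3$ and $0<\beta\le1$, and put*

$$\rho=\frac{2\beta}{2\beta+1},\qquad \gamma=\rho^{\,d-2}.$$

(a) *Suppose $\alpha<\gamma$ and $(\log n)^2\le k(n)\le n^\alpha$ for all large $n$. Then* (1.02) *is efficient for every pair of $\beta$-Hölder densities on $U$.*

(b) *Suppose $\alpha>\gamma$ and $\varepsilon>0$. There are $\beta$-Hölder densities on $U$, bounded away from zero, with $R^*<\varepsilon$ and*

$$\limsup_n ER_n>\tfrac12-\varepsilon$$

*whenever $k(n)\ge n^\alpha$ for all large $n$.*

(1.04) *Consequences.* Take $d=3$ and $k(n)=n^{5/8}$. The rule is efficient throughout the $\beta$-Hölder class if $\beta>\frac56$, and is not if $\beta<\frac56$. In particular, it is efficient for (1.01). For that example the critical exponent is $\frac23$. In every dimension $d\ge4$, the rule with $k(n)=n^{5/8}$ fails for a real analytic pair. The last two statements also use (5.01).

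For Lipschitz densities, the usual balance of bias and variance suggests $k(n)=n^{2/(d+2)}$. By (1.03), this choice is efficient throughout the class for $d=3,4,5$, and for no $d\ge6$.

(1.05) *Origin of the exponent.* The following is only a heuristic. In a box of $m$ points the sampling noise in $D$ has order $m^{-1/2}$. A side of length $h$ carries a signal of order at most $h^\beta$. Cuts on a fresh axis can therefore outbid the noise until $h^\beta\approx(mh)^{-1/2}$, when $m^\rho$ points remain. Two axes are needed to hold an interaction, and the other $d-2$ can be used up one after another.

For (b), the difficulty is that the later decoys must be stronger than the earlier ones, yet invisible until their turn. For (a), it is that the same data choose all the cuts, some of which are very unbalanced.

Section 2 collects uniform estimates. Section 3 proves (a), and Section 4 constructs the example for (b). Section 5 contains the analytic example and states what remains undecided.

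## 2. Uniform estimation within boxes.

From now on $f$ and $g$ are $\beta$-Hölder, $n$ is large and $\ell=\log n$. The letters $c$ and $C$ denote positive constants. They may depend on the densities and on fixed parameters, but not on $n$ or the box. Let $N(B)$ be the number of sample points in $B$, and let $|B|$ be its volume. Put

$$v(B)=n|B|,\qquad e(B)=|\hat F(B)-F(B)|+|\hat G(B)-G(B)|,\qquad \nu(B)=\frac{n\,e(B)}{v(B)^{1/2}}.$$

(2.01) LEMMA. *There are events $\Omega_n$, with probability tending to $1$, on which:*

(a) *$n\,e(B)\le C[(v(B)\ell)^{1/2}+\ell]$ for every box;*

(b) *$D(B)\ge c\,(N(B)\ell)^{-1/2}$ for every box which meets both samples and has $N(B)\ge\ell^2$.*

PROOF. At most $n^{6d}$ boxes have their vertices on the grid of mesh $n^{-3}$. Bernstein's inequality and a union bound give (a) for these. Any other box lies between two grid boxes whose volumes differ by $O(n^{-3})$, so (a) follows.

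With probability tending to $1$, no two sample points have $i$th coordinates in the same grid interval, for any $i$. Every occupied box then holds the same points as some grid box. So it suffices to prove (b) for grid boxes.

Fix one, and condition on the $Y$'s and on the number $m$ of $X$'s in it. By symmetry we may suppose $m\ge\ell^2/2$. Divide the box along the first axis into $2L$ slabs of equal $F$-measure, where $L=\lceil 10d\ell\rceil$. Let $M_j$ count the $X$'s in slab $j$. If $D(B)<c(m\ell)^{-1/2}$, each $M_j$ lies in a prescribed interval of length $4c(m/\ell)^{1/2}$.

Let $j\le L$, and condition on $M_1,\dots,M_{j-1}$. If their sum is at most $3m/4$, then $M_j$ is binomial with variance at least $m/(16L)$. For small $c$ it falls in the prescribed interval with probability at most $\frac12$. Also $M_1+\dots+M_L>3m/4$ has probability at most $e^{-m/8}$. The total probability is at most $2^{-L}+e^{-\ell^2/16}=o(n^{-6d})$. ∎

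(2.02) Fix $\delta\in(0,1)$. Call $B$ *regular* if the averages $\bar f=F(B)/|B|$ and $\bar g=G(B)/|B|$ are both at least $\delta$.

On $\Omega_n$ every box has $N(B)\le C(v(B)+\ell)$. If $B$ is regular and either $N(B)$ or $v(B)$ is at least $\ell^2$, then both $n\hat F(B)$ and $n\hat G(B)$ lie between $cv(B)$ and $Cv(B)$.

For a regular box write

$$\mu_B=F_B-G_B,\qquad \hat\mu_B=\hat F_B-\hat G_B,\qquad \Delta(B)=\max_{i,t}|\mu_B\{x_i\le t\}|.$$

For $S\subset B$ we have $\mu_B(S)=|B|^{-1}\int_S\varphi_B$, where $\varphi_B=f/\bar f-g/\bar g$. Let $\varphi_{B,i}(t)$ be the average of $\varphi_B$ over the section $\{x_i=t\}$ of $B$. These functions have mean zero and Hölder constant at most $C$.

Hence, if a cut across a side of length $H$ produces a part $S$ with $|S|=q|B|$, then

$$|\mu_B(S)|\le C\min(q,1-q)\,H^\beta. \tag{2.03}$$

(2.04) LEMMA. *On $\Omega_n$, let $B$ be regular with $v=v(B)\ge\ell^4$. Let $S\subset B$ be a box with $|S|=q|B|$.*

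(a) *The error $|\hat\mu_B(S)-\mu_B(S)|$ is bounded by each of*

$$C(q/v)^{1/2}\max(\nu(S),\nu(B))\qquad\text{and}\qquad C[(q\ell/v)^{1/2}+\ell/v].$$

*In particular, $|D(B)-\Delta(B)|\le C(\ell/v)^{1/2}$.*

*Suppose further that $S$ is a daughter of $B$, of length $h$ along the axis cut.*

(b) *If $q\le\frac12$ and $S'$ is the adjacent translate of $S$ inside $B$, then*

$$D(B)\le|\mu_B(S)-\mu_B(S')|+C[(q\ell/v)^{1/2}+\ell/v].$$

(c) *In all cases $D(B)\le C[qh^\beta+(q\ell/v)^{1/2}]$.*

(d) *If $q\le\ell^{-3}$, then $c(v\ell)^{-1/2}\le D(B)\le Cqh^\beta$.*

PROOF. Since $F_B(S)\le Cq$, we have $|\hat F_B(S)-F_B(S)|\le[e(S)+Cq\,e(B)]/\hat F(B)$. The same holds for $G$, and (a) follows.

The cut is maximal, so $|\hat\mu_B(S)|=D(B)$ and $|\hat\mu_B(S)+\hat\mu_B(S')|\le D(B)$. Therefore $|\hat\mu_B(S)-\hat\mu_B(S')|\ge D(B)$, which gives (b).

If $q\le\frac12$, then $|\mu_B(S)-\mu_B(S')|\le Cqh^\beta$. If $q>\frac12$, then (2.03) gives $|\mu_B(S)|\le Cqh^\beta$. By (2.01b), $D(B)\ge c(v\ell)^{-1/2}$, so the term $\ell/v$ is $o(D(B))$. This proves (c). When $q\le\ell^{-3}$, the term $(q\ell/v)^{1/2}$ is also $o(D(B))$, which proves (d). ∎

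The logarithm in (2.01a) disappears on summing over a partition. We use the standard bound $E\sup|\hat F-F|\le C(V/n)^{1/2}$ for a class of sets of Vapnik–Chervonenkis dimension $V$, where $C$ is universal (Dudley (1978); Devroye and Lugosi (2001, Chapters 3 and 4)). By *the tree* we mean the collection of all boxes produced by (1.02).

(2.05) LEMMA. *Let $W_m$ be the largest value of $\sum e(B)$ over families of at most $m$ disjoint boxes of the tree. Then $EW_m\le C_d(m/n)^{1/2}$, where $C_d$ depends only on $d$.*

PROOF. Let $\mathcal T_m$ be the class of unions of cells of recursive partitions into at most $m$ boxes. The trace of such a union on $s$ given points is determined by the shape of the recursion, the axes cut, the cells selected and the number of points in each cell. Indeed, these numbers determine how many points go left at each cut, and hence which ones. There are thus at most

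$$m(8d)^m\binom{s+m}{m}\le[16ed(1+s/m)]^m$$

traces. This is less than $2^s$ when $s/m$ exceeds a constant depending on $d$. So $\mathcal T_m$ has dimension $O(m)$.

Given $m$ disjoint boxes of the tree, retain only the $m-1$ cuts which separate them, and then isolate each box by $2d$ further cuts. This shows that the union of any subfamily belongs to $\mathcal T_{(2d+1)m}$. Now split the family according to the sign of $\hat F-F$, and likewise for $G$. ∎

## 3. Unforced cuts.

Assume the hypotheses of (1.03a). Fix $\delta,\varepsilon\in(0,1)$, and fix $\omega>0$ with $\alpha+3\omega<\gamma$.

(3.01) The *path* of $x$ is the sequence of boxes of the tree which contain $x$. A box of the tree is *good* if it and all its ancestors are regular. A side is *long* if its length exceeds $\varepsilon$. A box is *flat* if it is regular, has at most one long side, and has $\Delta(B)\le\varepsilon$. Random sets $E_n$ are *negligible* if the expected volume of $E_n\cap\{f+g>0\}$ tends to $0$.

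(3.02) PROPOSITION. *The points whose terminal box is good, but whose path contains no flat box, form a negligible set.*

We first deduce efficiency from this proposition.

PROOF OF (1.03a). Let $B$ be flat, with its longest side on axis $i$. The average of $\varphi_{B,i}$ over any subinterval of relative length $\varepsilon^{1/2}$ is at most $2\varepsilon^{1/2}$ in modulus. The other sides have length at most $\varepsilon$. Hölder continuity therefore gives $|\varphi_B|\le C\varepsilon^{\beta/2}$ on $B$.

If, say, $\bar f\le\bar g$, then $f-g\le\bar f\varphi_B$. So every box $S\subset B$ satisfies

$$\min(F(S),G(S))\le\int_S\min(f,g)+C\varepsilon^{\beta/2}|S|.$$

Let $\mathcal P$ be the partition obtained by stopping each path at its first irregular box, or at its terminal box if there is none. Each $S\in\mathcal P$ is a daughter of a regular box $B$ with $N(B)\ge\ell^2$. On $\Omega_n$,

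$$c(N(B)\ell)^{-1/2}\le D(B)=|\hat\mu_B(S)|\le CN(S)/N(B).$$

Thus $N(S)\ge c\ell^{1/2}$, and $\mathcal P$ has $o(n)$ members. By (2.05), $\sum_{\mathcal P}e(S)\to0$ in probability.

A good terminal box $S$ contributes at most $\min(F(S),G(S))+e(S)$ to $2R_n$. By (3.02), the expected total contribution of these boxes is at most $2R^*+C\varepsilon^{\beta/2}+o(1)$.

Next let $V$ be the union of the members of $\mathcal P$ with $F(S)<\delta|S|$. Then $F(V)\le\delta$, and $\hat F(V)\le2\delta$ with probability tending to $1$. The terminal boxes in $V$ assigned to $G$ contribute at most $\delta$. Those assigned to $F$ each contain an $X$, so there are at most $2\delta n$ of them. Their total $\hat G$-measure is at most $2\delta$. They therefore contribute at most $2\delta+W_{\lceil2\delta n\rceil}$.

The remaining irregular members of $\mathcal P$ are treated in the same way, with $F$ and $G$ interchanged. Altogether,

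$$\limsup 2ER_n\le2R^*+C\varepsilon^{\beta/2}+C_d'\,\delta^{1/2},$$

where $C$ does not depend on $\varepsilon$ and $C_d'$ depends only on $d$. Let $\varepsilon\to0$, and then $\delta\to0$. ∎

Proposition (3.02) rests on three lemmas. We state them together and then give the proofs. The *scale* of a box is $\lfloor\log_2v(B)\rfloor$. Given $A\ge2$, call $B$ *quiet* if $v(B)^{1/2}D(B)\le A$.

(3.03) LEMMA. *Fix $A$ and a point $x$ with $f(x)+g(x)>0$. Consider the boxes on the path of $x$ which are regular and quiet, have a long side, and have $v\ge\ell^4$. The number $Q_n(x)$ of distinct scales among them is bounded in probability.*

(3.04) LEMMA. *The union of the good boxes which have at least two long sides and $v<n^{\gamma-\omega}$ is negligible.*

(3.05) LEMMA. *Call a good box $S$ with parent $B$ a* splinter *if*

$$v(B)\ge n^{\gamma-\omega},\qquad |S|<n^{-\omega}|B|,\qquad \Delta(S)>\varepsilon.$$

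*On $\Omega_n$ the total volume of the splinters is at most $C\ell n^{-\omega\beta/2}$.*

PROOF OF (3.03). Suppose $f(x)>0$; the other case is symmetric. Choose $r\le\varepsilon/2$ so that $f\ge f(x)/2$ within sup-norm distance $r$ of $x$.

The last of the boxes under consideration has a long side, on some axis $i$. That side contains an interval $I$ equal to $(x_i-r,x_i)$ or $(x_i,x_i+r)$. There are only $2d$ possibilities, so we may fix $i$ and $I$.

*The restricted algorithm.* Withhold the $i$th coordinate of an $X$ whenever it lies in $I$, recording only that it does so. Let $\mathcal G$ be the $\sigma$-field generated by the remaining data. Run (1.02) with cuts on axis $i$ at points of $I$ forbidden, and let $D^\circ(B)$ be the maximum over the permitted cuts. The restricted tree, its box counts and the values $D^\circ(B)$ are $\mathcal G$-measurable.

If a box of the true tree has $i$th side containing $I$, then every cut leading to it is permitted. By the rule for ties, it is also a box of the restricted tree, and $D=D^\circ$ at all its proper ancestors.

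Call a box on the restricted path of $x$ *eligible* if it is regular, its $i$th side contains $I$, $v\ge\ell^4$, and $v^{1/2}D^\circ\le A$. Let $B_1$ be the first eligible box. Let $B_{j+1}$ be the first eligible box with volume at most $2^{-M}|B_j|$, where the integer $M$ is chosen below. This selection is $\mathcal G$-measurable.

Suppose $Q_n(x)\ge L(M+1)$, with the fixed $i$ and $I$. Then $B_1,\dots,B_L$ exist, and none comes after the last box counted in $Q_n(x)$. Hence all of them are quiet.

Let $T_j$ count the $X$'s in $B_j$ whose $i$th coordinates lie in the left half of $I$. Evaluate the empirical marginal distribution functions at the midpoint of $I$. On $\Omega_n$, quietness confines $T_j$ to an interval $J_j$ with $\mathcal G$-measurable center and length $CAv(B_j)^{1/2}$.

*The withheld coordinates.* Put $T_{L+1}=0$ and $B_{L+1}=\varnothing$. Given $\mathcal G$, the withheld coordinates are independent, with densities proportional to sections of $f$. So the differences $T_j-T_{j+1}$ are conditionally independent sums of independent indicators.

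Consider the part of $B_j$ with $i$th coordinate in $I$ and the other coordinates within $r$ of those of $x$. It has volume at least $r^d|B_j|$. On $\Omega_n$ it holds at least $cv(B_j)$ of the $X$'s, and each of their indicators has conditional variance at least $c$. At most $C2^{-M}v(B_j)$ of these points lie in $B_{j+1}$. For a large fixed $M$, therefore,

$$\operatorname{Var}(T_j-T_{j+1}\mid\mathcal G)\ge cv(B_j),\qquad j\le L.$$

These inequalities define a $\mathcal G$-measurable event. On it, by the Berry–Esseen theorem, $T_j-T_{j+1}$ falls in any given translate of $J_j$ with conditional probability at most some $\theta<1$. Here $\theta$ depends on neither $L$ nor $n$.

Reveal the differences in the order $j=L,\dots,1$. The conditional probability that every $T_j$ lies in $J_j$ is at most $\theta^L$. Thus

$$P\{Q_n(x)\ge L(M+1)\}\le2d\theta^L+o(1).\qquad∎$$

PROOF OF (3.04). For $s\ge0$, let $\nu_s(x)$ be the maximum of $\nu$ over the boxes of scale $s$ on the path of $x$, or $0$ if there are none.

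The maximal boxes of scale $s$ with $\nu\ge t$ are disjoint, and there are at most $n2^{-s}$ of them. Each satisfies $|B|\le2^{(s+1)/2}e(B)/t$. So (2.05) gives

$$E\,|\{x:\nu_s(x)\ge t\}|\le C/t. \tag{3.06}$$

Now work on $\Omega_n$, and let $x$ belong to the union in the lemma. Let $B^*$ be the first box on its path with $v<n^{\gamma-\omega}$. It is good and has two long sides, and (2.04) applies to all its proper ancestors.

For each step from $B$ to $S$ on the way to $B^*$, define $q$ and $h$ as in (2.04). Call the cut *visible* if

$$h^\beta v(S)^{1/2}\ge\ell^{-2},$$

and *blind* otherwise. Let $\Lambda(x)$ be the sum of $\log(1/q)$ over the blind cuts.

*The visible cuts cannot account for the loss of volume.* Set aside two axes on which $B^*$ has long sides. Among the other axes, list those having a visible cut in the order of their last visible cuts. There are $m\le d-2$ of them. Let $w_j$ be the product of the fractions $q$ over the visible cuts on the $j$th listed axis. Put $P_0=n$ and $P_j=nw_1\cdots w_j$.

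The last visible cut on the $j$th axis has $h\le w_j$ and $v(S)\le P_j$. Hence

$$(P_j/P_{j-1})^{2\beta}P_j\ge\ell^{-4},\qquad\text{so that}\qquad P_j\ge\ell^{-4}P_{j-1}^{\rho}.$$

It follows that $P_m\ge\ell^{-4d}n^\gamma$. But $n^{\gamma-\omega}>v(B^*)\ge\varepsilon^2e^{-\Lambda(x)}P_m$. Therefore

$$\Lambda(x)\ge\omega\ell/2. \tag{3.07}$$

*The blind cuts rarely account for it.* A blind cut has $qh^\beta\le\ell^{-2}v(B)^{-1/2}$. By (2.04d), it has $q>\ell^{-3}$. Then (2.03) gives

$$v(B)^{1/2}|\mu_B(S)|\le Cv(B)^{1/2}h^\beta\le Cq^{-1/2}\ell^{-2}\le1.$$

So, by (2.04a),

$$v(B)^{1/2}D(B)\le1+Cq^{1/2}\max(\nu(S),\nu(B)). \tag{3.08}$$

The cuts which stay within one scale contribute at most $\log2$ to $\Lambda(x)$ in total. Each scale is left at most once and entered at most once. Hence the blind cuts of quiet boxes contribute at most $(1+3\log\ell)Q_n(x)$.

For a blind cut of a box which is not quiet, (3.08) gives $\max(\nu(S),\nu(B))\ge cAq^{-1/2}$. These cuts contribute at most

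$$\sum_{0\le s\le\log_2n}\Bigl[\mathbf 1\{\nu_s(x)\ge cA\}+4\log^+\frac{\nu_s(x)}{cA}\Bigr].$$

By (3.06), the expected integral of this sum over $U$ is at most $C\ell/A$, with $C$ independent of $A$.

By (3.07), one of the two contributions is at least $\omega\ell/4$. For the first, this happens on a negligible set, by (3.03) and dominated convergence. For the second, it happens on a set of expected volume at most $C/(A\omega)$. Since $A$ is arbitrary, the lemma follows. ∎

PROOF OF (3.05). Let $S$ be a splinter with parent $B$, and put $q=|S|/|B|$ and $v=v(B)$. Since $h\le q$, (2.04d) gives

$$c(v\ell)^{-1/2}\le D(B)\le Cq^{1+\beta}.$$

Thus $(\ell/v)^{1/2}=o(q)$ and $\Delta(B)=o(q)$, uniformly over splinters.

The other daughter $B'$ is regular with $\delta/2$ in place of $\delta$, and is too large to be terminal. Put $a=F_B(S)$ and $b=G_B(S)$. Then $a\ge cq$ and $|a-b|\le\Delta(B)$. For every coordinate half-space $T$,

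$$\mu_B(T)=a\mu_S(T)+(1-a)\mu_{B'}(T)+(a-b)\,[G_S(T)-G_{B'}(T)].$$

Choosing $T$ with $|\mu_S(T)|>\varepsilon$, we find $\Delta(B')\ge cq$, and hence $D(B')\ge cq$.

Let $S''$ be a smaller daughter of $B'$. By (2.04c),

$$|S''|/|B'|\ge cq^{1/(1+\beta)}\ge cqn^{\omega\beta/2}.$$

So $|S|\le Cn^{-\omega\beta/2}|S''|$. Also $v(S'')\ge cqv\ge1$.

Different splinters give different boxes $S''$. A point lies in at most $\log_2n$ smaller daughters of volume at least $1/n$. Hence $\sum|S''|\le\log_2n$. ∎

PROOF OF (3.02). Work on $\Omega_n$. Suppose $x$ has a good terminal box and no flat box on its path. Suppose also that $x$ lies neither in the union of (3.04) nor in a splinter. We derive a contradiction.

The terminal box has $v\le Cn^\alpha$, so it has at most one long side. Let $S$ be the first box on the path with at most one long side. Its parent has $v\ge n^{\gamma-\omega}$. Since $S$ is neither flat nor a splinter, $v(S)\ge n^{\gamma-2\omega}>n^{\alpha+\omega}$.

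Every box on the path from $S$ onward has $\Delta>\varepsilon$. As long as $v\ge n^{\alpha+\omega/2}$, such a box $B$ is cut, and its daughters have $|\mu_B|\ge\varepsilon/2$. By (2.03), the side cut has length at least $c$, and $c\le q\le1-c$.

A path admits only a bounded number of such cuts. But a bounded number of them cannot bring $v$ below $n^{\alpha+\omega/2}$. This is the contradiction. ∎

## 4. Construction of the example.

We now prove (1.03b). Write $y=x_1$, $z=x_2$ and $r=d-2$. Fix $0<a<\min(\varepsilon,1)/4$.

The two populations will differ mainly through a pure interaction on $\{y,z>a\}$. We add decoys on the other $r$ axes. Each decoy is hidden inside a three-factor interaction, and is exposed by one cut near $y=0$ followed by one near $z=0$. Two small signals, called triggers, bring about these cuts once the preceding decoy has been used up.

(4.01) *Gates and triggers.* For $p\ge0$ put $t_p=a(1-2^{-p})$ and $\lambda_p=a2^{-p}/3$. For $p\ge1$ the interval $[t_{p-1},t_p]$ has length $3\lambda_p$. Let $\Gamma_p=[t_p-2\lambda_p,t_p]$ be its last two thirds, and let $\Gamma_0=\{0\}$.

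For $p\ge1$ choose smooth functions on $[0,1]$ as follows.

- The *gate* $s_p$ vanishes on $[0,t_{p-1}]$, equals $1$ on $[t_p-2\lambda_p,1]$, and has integral zero.
- The *trigger* $b_p$ is supported in $[t_p-2\lambda_p,t_p-\lambda_p]$, has integral zero, and satisfies $\max_u|\int_0^ub_p|=1$.

Put $s_0=1$ and $b_0=0$. Also choose a smooth $w$ which vanishes on $[0,a]$ and satisfies $\int w=0$, $|w|\le1-a$ and $\int|w|\ge1-3a$.

Let $\|\cdot\|$ be the sum of the supremum norm and the $\beta$-Hölder seminorm. It is submultiplicative. Choose decreasing numbers $\kappa_p>0$ with

$$\sum_{p\ge1}\kappa_p\bigl(\|b_p\|\|s_{p-1}\|+\|s_p\|\|b_p\|+\|s_p\|^2\bigr)\le a.$$

(4.02) *Decoys.* Choose $\eta\in(0,1)$ with $1-(1-\eta)(1-\gamma)<\alpha$. Sample sizes $n_1<n_2<\cdots$ will be chosen below. *Stage $j$* consists of the indices $p=(j-1)r+m$ with $1\le m\le r$. For such an index put $i(p)=m+2$ and

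$$K_p=\lfloor(1-\eta)\rho^{m-1}(1-\rho)\log_2n_j\rfloor,\qquad h_p=2^{-K_p},$$

$$\theta_p=h_pK_p^{-2},\qquad A_p=h_p^\beta K_p^{-4},\qquad \tau_{p+1}=A_p/K_p.$$

Put $\tau_1=\kappa_1$. For $p\le0$, put $\theta_p=1$ and extend $i(p)$ periodically.

Take the sum of the first $K_p$ Rademacher functions, extended periodically to the line. Let $\psi_p(t)$ be $A_p$ times its average over $[t-\theta_p,t+\theta_p]$. Then $|\psi_p|\le A_pK_p\le1/K_p$, and $\psi_p$ has Lipschitz constant at most $A_pK_p/\theta_p$. Its Hölder seminorm is thus at most $2A_pK_p\theta_p^{-\beta}$, and $\|\psi_p\|\le3/K_p$. Moreover, $\psi_p$ is constant on any interval which stays at distance at least $\theta_p$ from the multiples of $h_p$.

Choose the $n_j$ successively, so large that the following hold.

(i) For $p$ in stage $j$,

$$3/K_p\le\kappa_{p+1},\qquad \|s_p\|/K_p\le\kappa_p\lambda_p/10,\qquad 8K_p^{-2}\le a2^{-p},\qquad 8h_p\le\theta_{p-r}.$$

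(ii) The number $\lambda_{jr+1}$, and the numbers $\theta_p$ and $\tau_{p+1}$ for $0\le p\le(j-1)r$, all exceed $(\log n_j)^{-1/3}$.

(4.03) *The densities.* Let $f=1-w(y)w(z)$ and

$$g=1+w(y)w(z)+\sum_{p\ge1}\Bigl[\tau_pb_p(y)s_{p-1}(z)+\kappa_ps_p(y)b_p(z)+s_p(y)s_p(z)\psi_p(x_{i(p)})\Bigr].$$

Since $\tau_p\le\kappa_p$ and $\|\psi_p\|\le\kappa_p$, the series has norm at most $a$. Each term has integral zero. So $f$ and $g$ are $\beta$-Hölder densities, bounded below by $a-a^2$. Furthermore,

$$R^*\le\tfrac12\bigl[1-(1-3a)^2+a\bigr]\le4a<\varepsilon.$$

(4.04) *Marginal distributions.* A box has *type* $(p,p')$ if its first two sides are $(t,1]$ and $(t',1]$, with $t\in\Gamma_p$ and $t'\in\Gamma_{p'}$. It is *in phase $p$* if its type is $(p,p)$ or $(p+1,p)$.

Let $B$ be in phase $p$. The product $w(y)w(z)$ contributes nothing to its one-dimensional marginals. Thus $F_B$ has uniform marginals, $\bar f=1$ and $|\bar g-1|\le a$. In particular $B$ is regular with $\delta=\frac12$.

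Let $g_i(u)$ be the average of $g$ over the section $\{x_i=u\}$ of $B$. If the $i$th side is $(a_i,b_i]$, then

$$\mu_B\{x_i\le u\}=-\frac1{\bar g\,(b_i-a_i)}\int_{a_i}^u(g_i-\bar g). \tag{4.05}$$

On $(t,1]$ with $t\in\Gamma_p$, we have $s_m=1$ for $m\le p$ and $b_m=0$ for $m<p$. For $m>p$, both $s_m$ and $b_m$ have integral zero there. Hence, up to additive constants, the first two section averages are as follows. Terms with index $0$ are omitted.

| Type | $g_1$ | $g_2$ |
|---|---|---|
| $(p,p)$ | $\tau_pb_p+\tau_{p+1}b_{p+1}$ | $\kappa_pb_p$ |
| $(p+1,p)$ | $\tau_{p+1}b_{p+1}$ | $\kappa_pb_p+\kappa_{p+1}b_{p+1}+\bar\psi_{p+1}s_{p+1}$ |

Here $\bar\psi_{p+1}$ is the average of $\psi_{p+1}$ over the side of $B$ on axis $i(p+1)$. For both types and all $i\ge3$,

$$g_i=\text{constant}+\sum\{\psi_m:1\le m\le p,\ i(m)=i\}. \tag{4.06}$$

Call $x$ *typical* if $x_1,x_2>a$ and, for every $p\ge1$, the coordinate $x_{i(p)}$ is farther than $4\theta_p$ from the multiples of $h_p$. By (i), the typical points have volume at least $1-3a$.

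For typical $x$, the decoys $\psi_p,\psi_{p-r},\dots$ are all constant within $3\theta_p$ of $x_{i(p)}$.

The next two lemmas locate the cuts on the first two axes and measure the strength of a decoy. In the rest of this section, constants do not depend on $p$ or $j$.

(4.07) LEMMA. *Let $t\in\Gamma_p$ and $\phi=\xi b_p+\zeta b_{p+1}$, where $\zeta\ge0$. Let $\bar\phi$ be the average of $\phi$ on $(t,1]$. For $t\le u\le1$ put $W(u)=\int_t^u(\phi-\bar\phi)$, and let $M=\max|W|$. Then $M\ge\zeta/2$, and for $u>t_p$,*

$$|W(u)|\le(1-\lambda_p)M+\zeta\,\mathbf 1\{u\in\Gamma_{p+1}\}.$$

(4.08) LEMMA. *Let $B$ be in phase $p\ge1$ and contain a typical point. If its side on axis $i(p)$ has length at least $8h_p$, then $\Delta(B)\ge cA_p\theta_{p-r}$.*

PROOF OF (4.07). Put $u_0=t_p-\lambda_p$. For $u\ge\max(t,u_0)$,

$$W(u)=\bar\phi\,(1-u)+\zeta\int_0^ub_{p+1}.$$

If $\bar\phi\ne0$, then $t<u_0$. So in every case $|\bar\phi|(1-u_0)\le M$. For $u>t_p$ the first term of $W(u)$ is therefore at most $(1-\lambda_p)M$ in modulus. The second term vanishes off $\Gamma_{p+1}$ and has maximum modulus $\zeta$. Both assertions follow. ∎

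PROOF OF (4.08). Let $J$ be the side in question, and let $x$ be the typical point. Let $J'$ be the part of $J$ within $\theta_{p-r}$ of $x_{i(p)}$. Then

$$|J'|\ge\min(|J|,\theta_{p-r})\ge\max(8h_p,\theta_{p-r}|J|).$$

Choose a dyadic interval $I\subset J'$ with $|I|\ge|J'|/4\ge2h_p$. The earlier decoys on this axis are constant on $I$.

The integrals of the Rademacher sum over the two halves of $I$ differ by exactly $|I|$. Averaging changes each integral by at most $2\theta_pK_p=2h_p/K_p$, and $K_p\ge4$ by (i). So the two integrals of $\psi_p$ differ by at least $A_p|I|/2$. By (4.05) and (4.06),

$$4\Delta(B)\ge\frac{A_p|I|}{2\bar g|J|}\ge cA_p\theta_{p-r}.\qquad∎$$

PROOF OF (1.03b). Take $n=n_j$ with $j$ large, work on $\Omega_n$, and let $x$ be typical. We show by induction along its path that every box $B$ on the path has the following property.

(4.09) *For some $p\le jr$, the box is in phase $p$, and its side on axis $i(m)$ has length at least $\theta_m$ for each $m$ with $p-r<m\le p$.*

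The cube $U$ has this property with $p=0$. Suppose that $B$ has it and is cut.

*Step 1: the sampling error is small.* We have $v(B)\ge\frac12n\prod_{p-r<m\le p}\theta_m$. If $p\le(j-1)r$, then (ii) gives $v(B)(\tau_{p+1}\lambda_{p+1})^2\ge n^{1-o(1)}$. If $p=(j-1)r+m$ belongs to stage $j$, then

$$v(B)\ge n^{1-(1-\eta)(1-\rho^m)-o(1)},\qquad \tau_{p+1}^2\ge n^{-(1-\eta)\rho^m-o(1)}.$$

The second bound uses the identity $2\beta(1-\rho)=\rho$. In both cases $v(B)(\tau_{p+1}\lambda_{p+1})^2\ge n^{\eta-o(1)}$. By (2.04a), uniformly in $B$,

$$\sup_{i,u}|\hat\mu_B\{x_i\le u\}-\mu_B\{x_i\le u\}|\le C(\ell/v(B))^{1/2}=o(\tau_{p+1}\lambda_{p+1}). \tag{4.10}$$

*Step 2: some trigger exceeds the error.* On the first two axes, the denominator in (4.05) lies between $\frac12$ and $2$. In type $(p+1,p)$, the term $\bar\psi_{p+1}s_{p+1}$ changes the integral in (4.05) by at most $\kappa_{p+1}\lambda_p/20$, by (i).

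Apply the bound $M\ge\zeta/2$ of (4.07) on axis $1$ in type $(p,p)$, and on axis $2$ in type $(p+1,p)$. Since $\kappa_{p+1}\ge\tau_{p+1}$, both cases give

$$D(B)\ge c\tau_{p+1}. \tag{4.11}$$

*Step 3: cuts on the decoy axes.* Suppose the cut is on axis $i(m)$, where $p-r<m\le p$. Suppose the daughter $S$ containing $x$ had length less than $\theta_m$ on this axis. By (4.06), $g_{i(m)}$ is constant within $2\theta_m$ of $x_{i(m)}$.

If $S$ is more than half of $B$, it follows that $\mu_B(S)=0$. Otherwise $\mu_B(S)=\mu_B(S')$ in (2.04b). In either case $D(B)\le C(\ell/v(B))^{1/2}$, contrary to (4.10) and (4.11). So these cuts preserve (4.09).

*Step 4: cuts on the first two axes.* Suppose the cut is on axis $1$ or $2$, at the point $u$. The side cut begins in $\Gamma_{p'}$, where $p'$ is $p$ or $p+1$. Form $W$ and $M$ as in (4.07) from the relevant entry of the table, omitting the term $\bar\psi_{p+1}s_{p+1}$.

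If that term is present, then $M\ge\kappa_{p+1}/2$, and the term perturbs $W$ by at most $\lambda_{p'}M/10$. If it is absent, then (4.10) and (4.11) give $M\ge c\tau_{p+1}$. In both cases the sampling error is $o(\lambda_{p'}M)$. Since $u$ maximizes the empirical criterion,

$$|W(u)|\ge(1-\lambda_{p'}/2)M.$$

By (4.07), there are only two possibilities:

- $u\in\Gamma_{p'}$;
- $u\in\Gamma_{p'+1}$ and $0<M\le2\zeta/\lambda_{p'}$.

The point $x$ passes to the right daughter. In the first case the type is unchanged. The second case requires $\zeta>0$. By the table, the type then changes from $(p,p)$ to $(p+1,p)$, or from $(p+1,p)$ to $(p+1,p+1)$. The bounds on the sides in (4.09) persist, because $\theta_{p+1}\le\theta_{p+1-r}$.

*Step 5: the path ends within stage $j$.* It remains to show that the path never reaches type $(jr+1,jr)$. Suppose the cut of $B$ changes the type from $(p,p)$ to $(p+1,p)$, with $p$ in stage $j$. Step 4 and (4.10) give

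$$\Delta(B)\le\frac{C\tau_{p+1}}{\lambda_p}=\frac{CA_p}{K_p\lambda_p}=o(A_p\theta_{p-r}).$$

The last relation holds because $K_p\lambda_p\theta_{p-r}\ge c\ell^{1/3}$, by (ii). By (4.08), the side of $B$ on axis $i(p)$ is shorter than $8h_p$.

If such a cut occurred with $p=jr$, one would have occurred for every index in stage $j$. Then

$$v(B)\le n\prod_{p\text{ in stage }j}8h_p\le Cn^{1-(1-\eta)(1-\gamma)}=o(n^\alpha).$$

Thus $N(B)<k(n)$, and $B$ would not have been cut. This completes the induction.

*Step 6: the risk.* By (4.09), each terminal box $B$ containing a typical point has $F(B)=|B|$ and $G(B)\ge(1-a)|B|$. These boxes have total volume at least $1-3a$. However they are assigned,

$$R_{n_j}\ge\tfrac12(1-a)(1-3a)\ge\tfrac12-2a$$

on $\Omega_{n_j}$. Since $P(\Omega_{n_j})\to1$ and $2a<\varepsilon$, the proof is complete. ∎

## 5. Extensions.

Section 4 uses neither the rule for ties nor the majority vote, and (4.09) holds for every box on the path of a typical point. So (1.03b) remains true if the tree is pruned in any way and its terminal boxes are assigned in any way.

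If all the decoys are exposed from the start, one obtains a simpler example. Its exponent is larger when $d\ge4$, but it is analytic and it fails at every large sample size.

(5.01) PROPOSITION. *Let $d\ge3$, $f=1$ and*

$$g(x)=(1+\cos2\pi(x_1+x_2))\prod_{i=3}^d(x_i+\tfrac12).$$

*Suppose $k(n)\ge n^\alpha$ with $\alpha>2/d$. Then, with probability tending to $1$, no cut is made on axis $1$ or $2$. Moreover, $\liminf ER_n>R^*$.*

PROOF. Work on $\Omega_n$. Let $B$ be a box which is cut and whose first two sides are $(0,1]$. It is regular with $\delta=2^{2-d}$, and $v(B)\ge cn^\alpha$. The first two marginals of $F_B$ and $G_B$ agree. By (2.04a), the empirical criterion on those axes is at most $C\ell^{1/2}n^{-\alpha/2}$.

At the midpoint of any other side $(b,b+h]$, the marginal distribution functions differ by

$$\frac{h}{4(2b+h+1)}\ge\frac h{12}.$$

One such side has $h\ge|B|^{1/(d-2)}\ge cn^{-(1-\alpha)/(d-2)}$. For $\alpha>2/d$ this is of larger order than the sampling error. So the cut is on an axis $i\ge3$, and the first assertion follows by induction.

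A rule which ignores $x_1$ and $x_2$ has risk at least $\frac12\int\min(1,\prod_{i\ge3}(x_i+\frac12))$. This exceeds $R^*$, because Jensen's inequality in $(x_1,x_2)$ is strict wherever the product exceeds $\frac12$. ∎

For $d=3$ this is the pair (1.01). Together with (1.03a), it shows that the rule with $k(n)=n^\alpha$ is efficient for that pair when $0<\alpha<\frac23$, and inefficient when $\alpha>\frac23$. For $d\ge4$ the proposition applies to $\alpha=\frac58$.

We have not decided the boundary case $\alpha=\gamma$, and (1.03b) asserts failure only along a subsequence. For infinitely differentiable densities, our results place the critical exponent between $(\frac23)^{d-2}$ and $2/d$. These bounds agree when $d=3$ and leave a gap when $d\ge4$. The proofs concern the Kolmogorov–Smirnov criterion, and we make no claim about the least squares criterion of Morgan and Sonquist.
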